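# CONFIDENCE LEVEL OF THE MINIMAX BOUNDS FOR THE SOLUTION OF STOCHASTIC OPTIMIZATION PROBLEMS IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Gaivoronski bounds the optimal value of a stochastic program by optimizing over all distributions that obey the Clopper–Pearson limits of level $\alpha$ on every event. This set never contains a nonatomic true distribution. We ask how often it fails to contain a distribution with the same $d$ prescribed moments as the true one. For a bounded convex program in $n$ variables, matching $d=n+1$ moments places the optimal value between the bounds.

For independent, identically distributed observations and integrable moment functions, we give an estimate of the failure probability that does not involve the sample size. For bounded moment functions and in the large-sample limit, we determine the worst failure probability at every level $\alpha<1/2$, up to factors polynomial in $d$. A uniform distribution on $d$ or $d+1$ points is least favourable up to such factors. In this limit the failure probability is at most $Cd^22^d\alpha$, and a fixed confidence requires $\ln(1/\alpha)\sim d/\pi$ as $d\to\infty$.

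## CONTENTS

1. Introduction
2. Problem formulation
3. An estimate valid for all sample sizes
4. The solution of the limiting problem
5. The least favourable distribution
6. Confidence level of the bounds for optimization problems

## 1. INTRODUCTION

Consider the problem

$$\text{minimize}\quad F(x)=\int f(x,\omega)\,dH(\omega),\qquad x\in X\subset R^n, \tag{1}$$

with optimal value $F^*$, when $H$ is known only through observations $\omega_1,\dots,\omega_s$. Gaivoronski [9] formed the set $G_s$ of distributions under which the probability of every event lies between its Clopper–Pearson limits [7] of level $\alpha$. He proposed the bounds

$$f_s^l=\inf_{x\in X}\inf_{H'\in G_s}\int f(x,\omega)\,dH',\qquad f_s^u=\inf_{x\in X}\sup_{H'\in G_s}\int f(x,\omega)\,dH'. \tag{2}$$

He solved the inner problems and proved that their values converge, but attached no probability to the statement $f_s^l\le F^*\le f_s^u$.

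The usual argument, that the set contains $H$ with high probability, is not available. A nonatomic $H$ gives probability zero to the observed sample and so never belongs to $G_s$. It would suffice, however, for $G_s$ to contain a substitute for $H$ with the same few moments. We therefore ask:

*What is the probability $\Pi_s$ that no member of $G_s$ agrees with $H$ on the expectations of $d$ given functions?*

For one function, the inner upper bound of [9] coincides with the Stringer bound of auditing. It was studied by Bickel [4], and Pap and van Zuijlen [14] showed it to be asymptotically conservative for $\alpha\le1/2$. Gaffke's related bound was recently proved valid at all sample sizes by Vlassis and Thomas [17]; see also [12]. These results concern a single expectation.

For several functions the existing theory concerns divergence balls. Let $z$ be the upper $\alpha$-quantile of the standard normal law. The empirical likelihood ball of radius $z^2/2s$ fails to match $d$ nondegenerate moments with limiting probability $P(\chi_d^2>z^2)$ (Owen [13]). Lam and Zhou [10] applied this to the optimality conditions of (1). Duchi, Glynn and Namkoong [8] showed that one degree of freedom suffices asymptotically when the minimizer is unique. The finite-sample estimates known to us either contain a factor of order $s^d$ [2] or require a finite sample space [1].

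The set $G_s$ contains this ball, so $P(\chi^2_d>z^2)$ bounds the limit of $\Pi_s$. That estimate requires $z^2\sim d$, and for $d\ge2$ its ratio to $\alpha$ is unbounded as $\alpha\to0$. Neither feature describes $G_s$ correctly. For $\alpha<1/2$ we prove the following.

- For every $s$ and all integrable functions, $z^2\ge10d+4\ln(1/\delta)$ implies $\Pi_s\le\delta$. The proof gives a bound for the empirical likelihood ratio that does not depend on $s$.
- For bounded functions, the worst value of $\limsup_s\Pi_s$ lies between $cd^{-1/2}\beta$ and $Cd^2\beta$. Here $c,C$ are absolute constants and $\beta=P(|Z_1|+\dots+|Z_{d+1}|>z\sqrt{d+1})$, with independent standard normal $Z_i$.
- In the same limit, a fixed confidence requires $z^2\sim2d/\pi$. For fixed $H$ and fixed functions, the ratio of the failure probability to $\alpha$ tends, as $\alpha\to0$, to an integer not exceeding $2^{d+1}-2$.

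Section 2 states the problem and Section 3 treats finite samples. Section 4 reduces the limit to a Gaussian extremal problem and solves it up to a polynomial factor. The tool there is the Brascamp–Lieb inequality, used in the spirit of the work on sections of cubes by Ball [3] and on Gaussian averages of norms by Schechtman and Schmuckenschläger [16]. Section 5 derives the main result, and Section 6 returns to (1).

## 2. PROBLEM FORMULATION

**Informal statement.** Choose $\alpha$ so that $G_s$ is likely to contain a distribution that cannot be told from $H$ by $d$ given expectations.

We assume throughout that:

1. $\omega_1,\omega_2,\dots$ are independent with distribution $H$ on a Borel subset $\Omega$ of a Euclidean space.
2. $0<\alpha<1/2$, and $z>0$ is defined by $\Phi(-z)=\alpha$.

Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

For $1\le k\le s$ let $a(s,k)$ be the value of $p$ for which $P(\mathrm{Bin}(s,p)\ge k)=\alpha$. Put $a(s,0)=0$ and $b(s,k)=1-a(s,s-k)$. If $i_A$ is the number of observations in $A$, then

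$$G_s=\{H':\ a(s,i_A)\le H'(A)\le b(s,i_A)\ \text{ for all measurable }A\}.$$

The upper constraint for $A$ is the lower constraint for its complement. Hence a probability measure $H'\ge\sum_i w_i\delta_{\omega_i}$, with $w_i\ge0$, belongs to $G_s$ whenever

$$w(I):=\sum_{i\in I}w_i\ge a(s,|I|)\quad\text{for all } I\subset\{1,\dots,s\}. \tag{3}$$

Write $\mathrm{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$.

**LEMMA 1.** *If $k\ge1$ and $0<p\le a(s,k)$, then $p<k/s$ and $s\,\mathrm{kl}(k/s,p)\ge z^2/2$.*

PROOF. The inequality of Zubkov and Serov [18] states that

$$P(\mathrm{Bin}(s,p)\ge k)\ge\Phi\Big(-\operatorname{sgn}(k/s-p)\sqrt{2s\,\mathrm{kl}(k/s,p)}\Big).$$

For $k=s$ this also follows directly from $\Phi(-x)\le e^{-x^2/2}$, $x\ge0$. The left side is at most $\Phi(-z)$. ∎

**Precise statement.** Let $\xi=(\xi_1,\dots,\xi_d)$ be $H$-integrable functions on $\Omega$, and let $V$ be the span of $1,\xi_1,\dots,\xi_d$. Estimate the outer probability

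$$\Pi_s=P\Big\{\text{no }H'\in G_s\text{ satisfies }\int\xi\,dH'=\int\xi\,dH\Big\}.$$

In proving upper estimates we may delete a null set from $\Omega$ and drop redundant functions. We therefore assume there that $\int\xi\,dH=0$ and that the $\xi_j$ are linearly independent in $L^1(H)$. If no function remains, the empirical measure belongs to $G_s$ by Lemma 1, and $\Pi_s=0$.

## 3. AN ESTIMATE VALID FOR ALL SAMPLE SIZES

**THEOREM 1.** *For every $s$, every integrable $\xi$ and every $0<\varepsilon\le1/3$,*

$$\Pi_s\le(2/\varepsilon)^d\,e^{-(1-3\varepsilon)z^2/2}.$$

*In particular, $\Pi_s\le(3ez^2/d)^de^{-z^2/2}$ if $z^2\ge2d$, and $\Pi_s\le\delta$ if $z^2\ge10d+4\ln(1/\delta)$.*

PROOF. Let $K$ be the set of linear combinations $v$ of the $\xi_j$ with $v\ge-1$ on $\Omega$. It is closed, convex and contains $0$. It is bounded because $\int|v|\,dH\le2$ on $K$. Let $\hat v$ maximize the concave function

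$$\ell(v)=\sum_{i=1}^s\ln(1+v(\omega_i))$$

over $K$, and put $\ell^*=\ell(\hat v)\ge0$.

**1.** We show that a matching measure exists if $\ell^*<z^2/2$. Put $w_i=1/[s(1+\hat v(\omega_i))]$. Optimality of $\hat v$ gives $\sum w_i(1+v(\omega_i))\le1$ for all $v\in K$. After scaling,

$$\sum_i w_i\,g(\omega_i)\le\int g\,dH\quad\text{for all nonnegative }g\in V. \tag{4}$$

In particular $\sum w_i\le1$. The log-sum inequality now gives, for nonempty $I$,

$$\ell^*=\sum_i\ln\frac{1/s}{w_i}\ge s\,\mathrm{kl}(|I|/s,\,w(I)).$$

By Lemma 1, (3) holds strictly for every nonempty $I$. So it holds for the weights $(1-\eta)w_i$ if $\eta>0$ is small.

Let $\mathcal C\subset R^{d+1}$ be the convex cone generated by the points $(1,\xi(\omega))$. By (4), the vector $(1,0)-\sum w_i(1,\xi(\omega_i))$ lies in the closure of $\mathcal C$. The point $(1,0)$ is interior to $\mathcal C$, since otherwise some nonzero nonnegative $g\in V$ would have integral zero. Hence

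$$(1,0)-(1-\eta)\sum_i w_i(1,\xi(\omega_i))\in\mathcal C.$$

Thus we can add finitely many atoms to $(1-\eta)\sum w_i\delta_{\omega_i}$ and obtain a probability measure under which $\xi$ has mean zero. This measure belongs to $G_s$.

**2.** We estimate the tail of $\ell^*$. We may assume $K\ne\{0\}$, and we use Lebesgue measure on the span of $K$. Put $\kappa=\varepsilon(1-\varepsilon)$ and

$$\Lambda(v)=-s\ln\int(1+v)^{1-\varepsilon}dH,\qquad J=\int_Ke^{-\Lambda(v)}dv,\qquad \nu(dv)=J^{-1}e^{-\Lambda(v)}dv.$$

The variable $T=J^{-1}\int_Ke^{(1-\varepsilon)\ell(v)}dv$ has expectation 1.

Restrict this integral to the points $v=(1-\varepsilon)\hat v+\varepsilon u/2$, $u\in K$. This is the shrinking device used for universal portfolios [5]. Concavity of $\ell$ and Jensen's inequality give

$$T\ge(\varepsilon/2)^d\,e^{(1-\varepsilon)^2\ell^*}U^{-\kappa},\qquad U=\exp\Big(-\int\big[\ell(u/2)+\Lambda(u)/\kappa\big]\,\nu(du)\Big). \tag{5}$$

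We claim that $EU\le1$. For $x\ge-1$,

$$\frac1{1+x/2}-1+\frac x2\ \le\ \psi(x):=\frac{1+(1-\varepsilon)x-(1+x)^{1-\varepsilon}}\kappa .$$

Indeed, both sides and their first derivatives vanish at $0$. Their second derivatives satisfy

$$\tfrac12(1+x/2)^{-3}\le(1+x)^{-1-\varepsilon},$$

as follows from $(1+x/2)^2\ge1+x$ and $1+x/2\ge1/2$. Since $u$ has mean zero,

$$Ee^{-\ell(u/2)}\le\exp\Big(s\int\psi(u)\,dH\Big)\le e^{\Lambda(u)/\kappa}.$$

Jensen's inequality with respect to $\nu$ proves the claim.

By Hölder's inequality, $E(TU^\kappa)^{1/(1+\kappa)}\le1$. Also $(1-\varepsilon)^2/(1+\kappa)\ge1-3\varepsilon$. So (5) implies, for $t\ge0$,

$$P(\ell^*\ge t)\le(2/\varepsilon)^de^{-(1-3\varepsilon)t}. \tag{6}$$

Take $t=z^2/2$. The two particular cases correspond to $\varepsilon=2d/(3z^2)$ and $\varepsilon=1/6$. ∎

Theorem 1 uses only the divergence ball inside $G_s$. The next two sections use the shape of $G_s$ itself.

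## 4. THE SOLUTION OF THE LIMITING PROBLEM

From now on $\xi$ is bounded. We normalize it to be centered and orthonormal in $L^2(H)$. For $0<H(A)<1$ put

$$\sigma(A)=\sqrt{H(A)(1-H(A))},\qquad\chi_A=\frac{1_A-H(A)}{\sigma(A)},\qquad v_A=\int\chi_A\,\xi\,dH .$$

Then $|v_A|\le1$. Define

$$h(y)=\sup_A\ v_A\cdot y,\qquad y\in R^d.$$

The quantity $(v_A\cdot y)^2$ is the part of the variance of $y\cdot\xi$ explained by the partition $\{A,A^c\}$. Therefore

$$h(y)^2=|y|^2-\min_{c_1,c_2}\int\min_{j=1,2}(y\cdot\xi-c_j)^2\,dH. \tag{7}$$

Let $\mathcal I$ be the family of sets $A$, taken modulo null sets, such that $0<H(A)<1$ and $1_A$ equals a member of $V$ almost everywhere. Then

$$|\mathcal I|\le2^{d+1}-2. \tag{8}$$

Indeed, any finite collection of such members of $V$ takes only the values 0 and 1 on a set of full measure. This set contains $d+1$ points whose values determine a member of $V$.

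Let $Y$ be a standard normal vector in $R^d$.

**LEMMA 2.** $\displaystyle P\big(\max_{A\in\mathcal I}v_A\cdot Y>z\big)\le\liminf_s\Pi_s\le\limsup_s\Pi_s\le P(h(Y)\ge z).$

PROOF.

**1.** Let $A\in\mathcal I$. Almost surely, every $H'\in G_s$ gives mass at most $b(s,0)=O(1/s)$ to a fixed null set. A matching $H'$ therefore satisfies $H'(A)\le H(A)+C/s$. So no match exists if $a(s,i_A)>H(A)+C/s$. By the normal approximation to the binomial law, this event has the form

$$i_A\ge sH(A)+(z+o(1))\,\sigma(A)\sqrt s.$$

The multivariate central limit theorem gives the lower estimate.

**2.** Let $\bar\xi$ and $\hat\Sigma$ be the sample mean and covariance of $\xi$. The matrix $\hat\Sigma$ is invertible with probability tending to 1. Put

$$y_s=\sqrt s\,\hat\Sigma^{-1}\bar\xi,\qquad g_i=y_s\cdot(\xi(\omega_i)-\bar\xi),\qquad w_i=\frac1s\Big(1-\frac{g_i}{\sqrt s}\Big).$$

Then $\sum w_i=1$ and $\sum w_i\xi(\omega_i)=0$. Moreover $y_s\to Y$ in law, and $\eta_s=\max|g_i|/\sqrt s\to0$ in probability.

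Suppose that $\eta_s<1$ and that (3) fails for some $I$. With $q=|I|/s$ and $p=w(I)$ we have $(1-\eta_s)q\le p<q<1$. By Lemma 1,

$$\frac{z^2}2\le s\,\mathrm{kl}(q,p)=s\int_p^q\frac{q-u}{u(1-u)}\,du\le\frac{s(q-p)^2}{2(1-\eta_s)q(1-q)}\le\frac{h_s(y_s)^2}{2(1-\eta_s)}.$$

Here $h_s(y)^2$ is the largest part of the sample variance of $y\cdot\xi$ explained by a partition of the indices into two groups. It is given by the sample version of (7).

The uniform law of large numbers, on compact sets of $(y,c_1,c_2)$, shows that $h_s\to h$ locally uniformly, almost surely. Hence $h_s(y_s)\to h(Y)$ in law, which gives the upper estimate. ∎

We compare $h(Y)$ with $S_{d+1}$, where

$$S_m=\frac{|Z_1|+\dots+|Z_m|}{\sqrt m},\qquad M_m(\mu)=Ee^{\mu S_m}=e^{\mu^2/2}\big(2\Phi(\mu/\sqrt m)\big)^m.$$

Put $c_0=\sqrt{2/\pi}$. The function $\ln2\Phi$ is concave and vanishes at 0, with slope $c_0$ there. It follows that, for $\mu\ge0$,

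$$M_m\le M_{m+1}\le2M_m,\qquad M_m(\mu)\le e^{\mu^2/2+c_0\mu\sqrt m}. \tag{9}$$

If $Z=(Z_1,\dots,Z_m)$, then $E(S_m\mid|Z|)=|Z|\,ES_m/E|Z|\ge c_0|Z|$. By Jensen's inequality,

$$Ee^{\mu c_0|Z|}\le M_m(\mu). \tag{10}$$

Let $D(\cdot)$ denote relative entropy with respect to the standard normal law.

**LEMMA 3.** *Let $N$ be a real random variable with $D(N)<\infty$. Let $\epsilon\in\{0,1\}$ be jointly distributed with $N$, with $E\epsilon=p$. Then for $t>0$,*

$$E\big[(tN-t^2/2)\,\epsilon\big]-D(N)\le\ln2\Phi\big(t\sqrt{p(1-p)}\big).$$

PROOF. For $p\in\{0,1\}$ the left side is nonpositive by the variational formula for entropy. Let $0<p<1$. For any real $\gamma$, the same formula bounds the left side by

$$R(t,\gamma)=\ln Ee^{(tZ_1-t^2/2+\gamma)_+}-\gamma p=\ln\Sigma-\gamma p,$$

where

$$\Sigma=e^\gamma\Phi(x_+)+\Phi(x_-),\qquad x_\pm=t/2\pm\gamma/t.$$

Since $e^\gamma\varphi(x_+)=\varphi(x_-)$,

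$$\partial_\gamma R=e^\gamma\Phi(x_+)/\Sigma-p,\qquad\partial_tR=\varphi(x_-)/\Sigma .$$

The ratio $e^\gamma\Phi(x_+)/\Phi(x_-)$ increases from 0 to $\infty$, with positive derivative in $\gamma$. So $R$ has a unique minimizer $\gamma(t)$, which is smooth in $t$. At this point $e^\gamma\Phi(x_+)=p\Sigma$ and $\Phi(x_-)=(1-p)\Sigma$. With $\rho=\varphi/\Phi$ we obtain

$$\frac d{dt}R(t,\gamma(t))=\sqrt{p(1-p)\,\rho(x_+)\rho(x_-)} .$$

The function $\rho$ is decreasing. It is also log-concave, because $(\ln\rho)''(x)=-\operatorname{Var}(Z_1\mid Z_1<x)$. With $\sigma=\sqrt{p(1-p)}\le1/2$, the derivative is therefore at most

$$\sigma\rho(t/2)\le\sigma\rho(t\sigma)=\frac d{dt}\ln2\Phi(t\sigma).$$

Finally $R(t,\gamma(t))\le R(t,0)=\ln2\Phi(t/2)\to0$ as $t\to0$. Integration completes the proof. ∎

**LEMMA 4.** *Let $\mathcal A$ be a finite family of sets whose probabilities all lie in $(0,1/2]$ or all lie in $[1/2,1)$. Put $\sigma_0=\max_{A\in\mathcal A}\sigma(A)$. Then for $\lambda>0$,*

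$$E\max_{A\in\mathcal A}\exp\Big(\lambda\sigma(A)\,v_A\cdot Y-\frac{\lambda^2\sigma(A)^2}2\Big)\le\Big(2\Phi\Big(\frac{\lambda\sigma_0}{\sqrt{d+1}}\Big)\Big)^{d+1}. \tag{11}$$

PROOF. Put $\zeta=(1,\xi)$ and $L=|\zeta|^2$, so that $\int\zeta\zeta^TdH=I$ and $\int L\,dH=d+1$. Let $\tilde Y=(Y_0,Y)$ be standard normal in $R^{d+1}$, and put

$$T_A=\int_A\big(\lambda\,\tilde Y\cdot\zeta-\lambda^2/2\big)\,dH .$$

The exponential in (11) equals $E(e^{T_A}\mid Y)$. So it suffices to bound $E\max_Ae^{T_A}$.

Let $Q$ be the law whose density with respect to that of $\tilde Y$ is proportional to $\max_Ae^{T_A}$. Let $A^*$ be the first maximizing set in a fixed enumeration of $\mathcal A$. Then

$$\ln E\max_Ae^{T_A}=E_QT_{A^*}-D(Q).$$

We use the entropy form of the geometric Brascamp–Lieb inequality [6]. It states that if unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum c_ju_ju_j^T=I$, then

$$\sum_j c_jD(u_j\cdot\tilde Y)\le D(Q),$$

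the marginal laws being taken under $Q$. With $N_\omega=\tilde Y\cdot\zeta(\omega)/\sqrt{L(\omega)}$ it gives

$$\int L(\omega)D(N_\omega)\,dH(\omega)\le D(Q).$$

To pass from sums to the integral, note that the mean of the bounded measurable map $\omega\mapsto(\zeta\zeta^T,\,L\,D(N_\omega))$ is a finite convex combination of its values.

Put $p_\omega=Q(\omega\in A^*)$. Apply Lemma 3 to $N_\omega$, with $\epsilon=1_{A^*}(\omega)$ and $t=\lambda/\sqrt{L(\omega)}$. Multiply by $L(\omega)$ and integrate. Concavity of $\ln\Phi$ gives

$$\begin{aligned}\ln E\max_Ae^{T_A}&\le\int L\,\ln2\Phi\Big(\lambda\sqrt{p_\omega(1-p_\omega)/L}\Big)\,dH\\&\le(d+1)\ln2\Phi\Big(\frac\lambda{d+1}\int\sqrt{L\,p_\omega(1-p_\omega)}\,dH\Big).\end{aligned}$$

Let $\bar p=\int p_\omega\,dH=E_QH(A^*)$. By the Cauchy–Schwarz and Jensen inequalities, the last integral is at most $\sqrt{(d+1)\,\bar p(1-\bar p)}$. All the numbers $H(A)$ lie on one side of $1/2$, so $\bar p(1-\bar p)\le\sigma_0^2$. ∎

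Lemma 4 is useful only for sets of nearly equal probability. The next proof shows that $O(d^2)$ classes of such sets suffice, whatever $H$ and the level may be.

**THEOREM 2.** *Let $k(y)=\max(h(y),c_0|y|)$. For every $H$, every bounded orthonormal centered $\xi$ and every $\mu\ge0$,*

$$Ee^{\mu k(Y)}\le44\,d^2M_{d+1}(\mu).$$

PROOF. We may take $\mu>0$. The vectors $v_A$ have a countable dense subset. By monotone convergence it is enough to take the supremum defining $h$ over a finite family. Sets with $|v_A|\le c_0$ do not affect $k$ and are discarded.

Put $\tau(A)=\frac12\big|\ln\frac{H(A)}{1-H(A)}\big|$. Divide the remaining sets into classes according to the value of $\lfloor d\,\tau(A)\rfloor$ and according to whether $H(A)\le1/2$.

**1. The number of classes.** If $H(A)$ and $H(B)$ lie on the same side of $1/2$, then

$$\Big|\int\chi_A\chi_B\,dH\Big|\le e^{-|\tau(A)-\tau(B)|}.$$

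This follows by evaluating the two extreme cases: nested sets, and disjoint sets or disjoint complements.

Choose one set from each nonempty class on a given side. The Gram matrix of the corresponding functions $\chi_A$ has absolute row sums, and hence norm, at most

$$1+2\sum_{r\ge0}e^{-r/d}\le2d+3 .$$

For the chosen sets,

$$\sum_A|v_A|^2=\sum_{j=1}^d\sum_A\Big(\int\chi_A\xi_j\,dH\Big)^2\le d(2d+3).$$

Each $|v_A|^2$ exceeds $2/\pi$. Counting both sides, there are at most $\pi d(2d+3)$ classes.

**2. One class.** Let $\mathcal A$ be a class, let $\sigma_0$ be its largest $\sigma(A)$, and put $\lambda=\mu/\sigma_0$. Since $\sigma=1/(2\cosh\tau)$, all $A\in\mathcal A$ satisfy

$$e^{-1/d}\mu\le\lambda\sigma(A)\le\mu.$$

Write $Y=r\theta$ in polar coordinates. For $|c|\le1$, the substitution $r=\mu x$ gives

$$Ee^{\mu cr-\mu^2/2}=\text{const}\cdot\mu^d\int_0^\infty x^{d-1}e^{-\mu^2(x^2-2cx+1)/2}dx .$$

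The integral is nonincreasing in $\mu$, because $x^2-2cx+1\ge0$. So replacing $\mu$ by any $\mu'\in[e^{-1/d}\mu,\mu]$ reduces the expectation by a factor of at most $e$.

For each $\theta$ choose $A\in\mathcal A$ maximizing $c=v_A\cdot\theta$, and take $\mu'=\lambda\sigma(A)$. Average over $\theta$ and apply Lemma 4. This yields

$$E\exp\big(\mu\max_{A\in\mathcal A}v_A\cdot Y\big)\le e\,M_{d+1}(\mu).$$

**3.** Sum over the classes, and bound the term $c_0|Y|$ by (9) and (10). The resulting factor is $1+e\pi d(2d+3)\le44d^2$. ∎

## 5. THE LEAST FAVOURABLE DISTRIBUTION

Put $\beta_m=P(S_m>z)$. A union bound over sign vectors gives $\beta_m\le2^m\alpha$.

Markov's inequality applied to Theorem 2 would lose a factor of order $z$. The following lemma avoids this loss.

**LEMMA 5.** *Let $Y$ be standard normal in $R^j$. Let $k$ be continuous and positively homogeneous, with $k(y)\ge c_0|y|$. Suppose that $Ee^{\mu k(Y)}\le BM_m(\mu)$ for all $\mu\ge0$. Then $P(k(Y)\ge z)\le900B\beta_m$.*

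PROOF. We use three facts about a log-concave density with variance $\varsigma^2$ [11, Lemmas 5.4 and 5.5]:

- it puts mass at least $1/e$ above its mean;
- it is at most $1/\varsigma$ everywhere;
- it is at least $1/(8\varsigma)$ at its mean.

The variable $S_m$ is log-concave and $B\ge1$, so the case $z\le ES_m$ is immediate. Otherwise choose $\mu>0$ so that $S_m$ has mean $z$ after its law is tilted by $e^{\mu S_m}$.

**1.** Under the tilted law the $|Z_i|$ are independent normal variables with positive mean, conditioned to be positive. Each has variance at most 1. Each has density at most $c_0$, and hence variance at least $1/(12c_0^2)>1/9$. Thus the tilted $S_m$ is log-concave with $1/3\le\varsigma\le1$.

Its tail at $z+1/20$ is at least $1/e-3/20>1/5$. Its hazard rate is nondecreasing and is at least $1/8$ at $z$. So its density is at least $1/40$ on $[z,z+1/20]$, and

$$\beta_m\ge e^{-\mu z}M_m(\mu)\,\frac1{40}\int_0^{1/20}e^{-\mu x}dx\ge\frac{e^{-\mu z}M_m(\mu)}{40(20+\mu)} .$$

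**2.** Given the direction of $Y$, we have $k(Y)=cr$ with $c\ge c_0$. After tilting, $r$ has density proportional to $r^{j-1}e^{-r^2/2+\mu cr}$. Its mode is at least $\sqrt{j-1}$. To the right of the mode, the logarithm of the density therefore has second derivative at least $-2$.

It follows that this density is at most $2/\sqrt\pi$, and that the tilted density of $cr$ is at most $\sqrt2$. Undoing the tilt and averaging over directions gives

$$P(k(Y)\ge z)\le\min(1,\sqrt2/\mu)\,e^{-\mu z}Ee^{\mu k(Y)} .$$

It remains to note that $40(20+\mu)\min(1,\sqrt2/\mu)<900$. ∎

**THEOREM 3.** *There are absolute constants $c,C>0$ with the following properties, for all $d\ge1$ and $0<\alpha<1/2$.*

1. *For every $H$ and any $d$ bounded functions,*
$$\limsup_s\Pi_s\le Cd^2\beta_{d+1}\le Cd^2\,2^{d+1}\alpha .$$
2. *Let $m$ be the even one of the numbers $d$ and $d+1$. If $H$ is uniform on $m$ points and $V$ consists of all functions on them, then*
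$$\liminf_s\Pi_s\ge c\,d^{-1/2}\beta_{d+1}.$$

PROOF.

**1.** Combine Lemma 2, Theorem 2 and Lemma 5. If redundant functions were dropped, use also the monotonicity of $M_m$ in (9).

**2.** Here $\mathcal I$ contains every nontrivial set, and we may represent

$$v_A\cdot Y=m^{-1/2}\sum_{i=1}^m\chi_A(i)Z_i .$$

If $A=\{i:Z_i>0\}$ has exactly $m/2$ elements, then $v_A\cdot Y=S_m$. The signs of the $Z_i$ are independent of their absolute values. Therefore

$$P(h(Y)>z)\ge\binom m{m/2}2^{-m}\beta_m\ge\frac{\beta_m}{\sqrt{2m}} . \tag{12}$$

By Lemma 2 this proves the claim when $m=d+1$. When $m=d$, apply Lemma 5 in $R^{d+1}$ to $k=\max(S_{d+1},c_0|Z|)$. By (9) and (10) we may take $B=4$, so $\beta_{d+1}\le3600\beta_d$. ∎

**COROLLARY.** *Fix $0<\delta<1$. Let $z_d$ be the infimum of those $z$ for which $\limsup_s\Pi_s\le\delta$ for every $H$ and any $d$ bounded functions. Then*

$$z_d=\sqrt{2d/\pi}+O(\sqrt{\ln d}),\qquad d\to\infty .$$

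*The corresponding level satisfies $\ln(1/\alpha)\sim d/\pi$.*

PROOF. By (9), $\beta_m\le\exp(-(z-c_0\sqrt m)^2/2)$ for $z\ge c_0\sqrt m$. Theorem 3 then gives the upper estimate.

For the lower estimate take the uniform distribution on $m=d+1$ points. Let $\bar Z$ be the mean of the $Z_i$, and let $A=\{i:Z_i>0\}$. Since $\sigma(A)\le1/2$,

$$h(Y)\ge\frac2{\sqrt m}\sum_{i\in A}(Z_i-\bar Z)\ge S_m-\sqrt m\,|\bar Z| . \tag{13}$$

The right side equals $c_0\sqrt m+O_P(1)$. Lemma 2 completes the proof. ∎

For a distribution on two points, Lemma 2 gives $\lim_s\Pi_s=2\alpha$. Together with the corollary, this shows that the order $d+\ln(1/\delta)$ of $z^2$ in Theorem 1 cannot be improved for $\delta\le1/2$.

At small levels the constant can be found exactly for each fixed distribution.

**THEOREM 4.** *Fix $H$ and a bounded $\xi$. As $\alpha\to0$, both $\liminf_s\Pi_s$ and $\limsup_s\Pi_s$ equal $(|\mathcal I|+o(1))\,\alpha$. The number $|\mathcal I|$ is at most $2^{d+1}-2$, with equality when $H$ has exactly $d+1$ support points and $V$ contains all functions on them.*

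PROOF. The statements about $|\mathcal I|$ follow from (8) and the definition.

**1.** For $A\in\mathcal I$ the $v_A$ are distinct unit vectors. Each event $\{v_A\cdot Y>z\}$ has probability $\alpha$, and the pairwise intersections have probability $o(\alpha)$. Lemma 2 gives the lower estimate.

**2.** By (7), a unit vector $\theta$ has $h(\theta)=1$ exactly when $\theta\cdot\xi$ takes two values almost surely. This means that $\theta=v_A$ for some $A\in\mathcal I$. We show that $h$ is linear near each such point.

For $\theta$ near $v_A$ write $\theta\cdot\xi=r\chi_A+u$. Here $r=v_A\cdot\theta$, the function $u$ is orthogonal to $1$ and $\chi_A$, and $\|u\|_\infty\le r/2$. For a set $B$ with $0<H(B)<1$, let $\psi$ be the conditional expectation of $1_B$ given $1_A$. Put $e_B=\int(1_B-\psi)^2dH$. Then

$$\int_Bu\,dH=\int(1_B-\psi)\,u\,dH\le2\|u\|_\infty e_B\le re_B,$$

$$\int_B\chi_A\,dH\le\sqrt{\sigma(B)^2-e_B}\le\sigma(B)-e_B .$$

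Thus $\int_B\theta\cdot\xi\,dH\le r\sigma(B)$ for all $B$, and so $h(\theta)=v_A\cdot\theta$.

On the rest of the unit sphere, compactness gives $h\le1-\eta$ for some $\eta>0$. Consequently

$$P(h(Y)\ge z)\le|\mathcal I|\,\alpha+P\big(|Y|\ge z/(1-\eta)\big)=(|\mathcal I|+o(1))\,\alpha .$$

Lemma 2 gives the upper estimate. ∎

## 6. CONFIDENCE LEVEL OF THE BOUNDS FOR OPTIMIZATION PROBLEMS

We return to the bounds (2). The reduction to moments in part 1 below is the one used for divergence balls in [10].

**THEOREM 5.** *Let $X\subset R^n$ be compact and convex. Suppose that, on an open convex neighbourhood of $X$, the function $f$ is convex in $x$, measurable in $\omega$ and uniformly bounded. Then the following hold.*

1. *The probability that $F^*\notin[f_s^l,f_s^u]$ is at most $\Pi_s$ for some $n+1$ bounded functions. Hence it is at most $\delta$, for every $s$, if*
$$z^2\ge10(n+1)+4\ln(1/\delta),$$
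*and its upper limit as $s\to\infty$ is at most $C(n+1)^2\beta_{n+2}$.*
2. *There are such problems, with $f$ affine in $x$, for which*
$$\liminf_sP(f_s^u<F^*)\ge c'(n+1)^{-1/2}\beta_{n+2},$$
*where $c'>0$ is absolute. There are also such problems for which this lower limit is at least $(2^{n+1}-1-o(1))\,\alpha$ as $\alpha\to0$.*
3. *For fixed $\delta<1/2$, keeping the limiting failure probability at most $\delta$ for all such problems requires $\ln(1/\alpha)\ge(1-o(1))\,n/\pi$ as $n\to\infty$. A level with $\ln(1/\alpha)=(1+o(1))\,n/\pi$ suffices.*

PROOF.

**1.** Let $x^*$ solve (1). Every subgradient of $F$ at $x^*$ is the integral of a measurable selection from $\partial_xf(x^*,\omega)$ [15]. So there is a bounded selection $\gamma(\omega)$ with

$$\Big(\int\gamma\,dH\Big)\cdot(x-x^*)\ge0\quad\text{for all }x\in X.$$

Take $\xi=(f(x^*,\cdot),\gamma)$, and suppose that $H'\in G_s$ matches these moments. For all $x\in X$,

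$$\int f(x,\omega)\,dH'\ge\int\big[f(x^*,\omega)+\gamma(\omega)\cdot(x-x^*)\big]\,dH'\ge F^*,$$

with equality at $x^*$. Hence $f_s^l\le F^*\le f_s^u$. Apply Theorems 1 and 3.

**2.** Let $H$ be uniform on $m$ points, $2\le m\le n+2$. Choose a centered function $e$ that is orthogonal to no $\chi_A$. The centered functions $g$ with $\int ge\,dH=1$ form an affine space of dimension $m-2\le n$. Let $x\mapsto f(x,\cdot)$ be an affine map of $R^n$ onto this space. Then $F\equiv0$.

In each complementary pair of nontrivial sets, exactly one set $A$ has a positive multiple of $-\chi_A$ in this space. Call these sets selected, and let $X$ be a ball that contains a parameter $x$ for each of them.

If $a(s,i_A)>H(A)$ for a selected $A$, then

$$\sup_{H'\in G_s}\int(-\chi_A)\,dH'<0,$$

and so $f_s^u<F^*$. The argument of Lemma 2 and the symmetry $Y\mapsto-Y$ now give

$$\liminf_sP(f_s^u<F^*)\ge P\big(\max_{A\text{ selected}}v_A\cdot Y>z\big)\ge\tfrac12P(h(Y)>z). \tag{14}$$

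For the first claim take $m$ even, $m\in\{n+1,n+2\}$, and use (12) as in Theorem 3. For the second take $m=n+2$ and use step 1 of the proof of Theorem 4.

**3.** Necessity follows from (13) and (14) with $m=n+2$. Sufficiency follows from part 1 and the corollary. ∎

Suppose instead that all the functions $f(x,\cdot)$ lie in one space $V$. Then a matching measure makes the inner bounds valid for all $x$ at once, including the decision computed from the data, and convexity is not needed. For a general convex $f$, Theorem 5 concerns the optimal value only. Its extremal examples have flat objectives, so they do not conflict with the results of [8] for unique minimizers.

Theorems 3 and 4 are limits in $s$. For finite $s$ we have proved only Theorem 1, which has the right order but not the right constants. We do not know whether $\Pi_s\le(2^{d+1}-2)\alpha$ holds for all $s$, $H$ and $\alpha<1/2$. By Theorem 4, no smaller factor is possible.
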